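# The critical dimension of the Stein phenomenon for independent location and scale parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the best equivariant rules of $k$ independent one-parameter location or scale problems are jointly inadmissible under the sum of the losses. Each problem is assumed to have a *modulus*: roughly, it has a density, satisfies moment conditions, and its risk grows around a unique best equivariant rule like an even convex function of order greater than one. Exponential families and smooth losses are not required. Inadmissibility is shown to be equivalent to the solvability of a first-order differential inequality, even when an admissible rule for an arbitrary further problem is adjoined. Solving the inequality gives an explicit necessary and sufficient condition for the $k$ problems. For power moduli, each problem has a dimension, and the Stein phenomenon occurs exactly when the dimensions add up to more than two. A problem with quadratic modulus can be replaced by one or two normal means in any compound problem without affecting admissibility. In particular, one normal precision with more than four degrees of freedom is worth exactly two normal means.

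*Key words and phrases:* Admissibility, Berger's phenomenon, compound decision problem, differential inequality, equivariance, normal precision, Pitman estimator, Stein phenomenon.

## 1 Introduction

How many independent problems must be combined before their standard solutions become inadmissible? For normal means the answer is three (Stein, 1956), and the same threshold holds in smooth location problems (James and Stein, 1961; Brown, 1966; Brown and Fox, 1974). Berger (1980) found that two can suffice for gamma parameters, and DasGupta (1986, 1989) extended this to further quadratic losses and scale families. Brown (1980) obtained two and other thresholds for normal means by weighting the loss. Brown (1971) characterized admissibility for normal means through diffusions, and Johnstone and Lalley (1984) studied combined problems through products of diffusions. For general models, Brown (1979) proposed a heuristic reduction to differential inequalities. At the other extreme, the phenomenon is absent in finite sample spaces (Gutmann, 1982).

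Our starting point is a result of Tsukuma and Kubokawa (2007). Let $s_i\sim\sigma_i^2\chi^2_{n_i}$ be independent, with $n_i>4$. They showed that adding $g(s)$ to the minimax estimator $((n_i-4)/s_i)_{i\le k}$ of the precisions $\sigma_i^{-2}$ does not increase the squared error risk if

$$\|g\|^2-4\sum_{i=1}^k\Big(\frac{\partial g_i}{\partial s_i}+\frac{g_i}{s_i}\Big)\le0. \tag{1.1}$$

Regard $s_i$ as the length of a vector $x_i\in\mathbb R^2$, and put $G_i=-g_ix_i/(2s_i)$. Then (1.1) becomes $\|G\|^2+2\operatorname{div}G\le0$, which is Stein's inequality for $2k$ normal means. This suggests that each problem has a dimension of its own and that dimensions add. The calculation does not prove it, because (1.1) is only sufficient and rests on the chi-square identity.

We prove three results for independent one-parameter invariant problems. The standing assumption, stated in Section 2.1, is that the $i$th problem has a modulus $\Phi_i$, which measures the cost of perturbing its best equivariant rule.

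1. Joint inadmissibility is equivalent to the solvability of a differential inequality. The models enter it only through their moduli and the way their losses scale. The equivalence persists when an admissible rule for an arbitrary independent problem is adjoined (Theorem 2.1).

2. Let $k\ge2$. If some loss is not invariant, as with squared error for a precision, the rules are jointly inadmissible. If all losses are invariant, they are jointly inadmissible if and only if
$$I=\int_0^1\Big\{\prod_{i=1}^k\Phi_i^{-1}(\varepsilon)\Big\}^{-1/(k-1)}d\varepsilon<\infty \tag{1.2}$$
(Theorem 3.1). Thus the number three reflects quadratic growth of the risk. Under ordinary absolute error, every integer $k\ge2$ is the threshold for some location family.

3. A problem with quadratic modulus can be exchanged for one normal mean if its loss is invariant, and for two otherwise, whatever problem it is combined with (Theorem 4.1).

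For quadratic moduli, the second result recovers the known thresholds three and two, under our moment conditions. To our knowledge, the general equivalence, the test (1.2) and the exchange theorem are new. We do not treat dependent coordinates, nuisance parameters within the invariant problems, or risks with a kink at the best equivariant rule.

Several tools have classical sources. Lemma 2.1 plays the role of the information inequality in Hodges and Lehmann (1951) and Stein (1956). For a location parameter under squared error, the density $\rho$ below is the zero-bias density of Goldstein and Reinert (1997). An integral of the type (1.2), written for conjugate functions, governs the anisotropic Sobolev inequality of Cianchi (2000).

Section 2 derives the differential inequality and verifies its assumptions for standard models. Section 3 solves it, and Section 4 proves the exchange theorem.

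## 2 Inadmissibility via a differential inequality

Sample and action spaces are standard Borel. Losses are measurable and nonnegative, and may depend on the observation. Rules may be randomized by an auxiliary uniform variable; for convex losses, Jensen's inequality removes the randomization. The letter $C$ denotes positive constants that may change from line to line.

### 2.1 Invariant problems and their moduli

In an *invariant problem* one observes $(X,Y)$, where $X=\theta+Z$, $\theta\in\mathbb R$, and the law of $(Z,Y)$ is known. We assume that $Z$ has a conditional density $p(z|y)$ given the ancillary statistic $Y$, and write $p(z)$ for its marginal density. The action $\alpha$ is expressed relative to $X$, and the loss is

$$e^{-c\theta}\ell(X-\theta,\alpha)$$

for a constant $c$. For instance, estimating $\theta$ by $X+\alpha$ under the loss $W(\hat\theta-\theta)$ gives $c=0$ and $\ell(z,\alpha)=W(z+\alpha)$. Scale problems take this form on passing to logarithms. We call the problem *unweighted* if $c=0$ and *weighted* otherwise.

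A rule $\alpha(X,Y)$ is equivariant if it depends on $Y$ only. Fix a nonrandomized equivariant rule $\delta$, given by $\alpha_0(Y)$, with finite risk. Put $D(z,y,\alpha)=\ell(z,\alpha)-\ell(z,\alpha_0(y))$ and, for an equivariant rule $\alpha(\cdot)$,

$$f_\alpha(z)=E[D(z,Y,\alpha(Y))\,p(z|Y)].$$

All the $f_\alpha$ are bounded below by a single integrable function. The risk of a general rule exceeds that of $\delta$ by

$$e^{-c\theta}\int f_{\alpha(x,\cdot)}(x-\theta)\,dx. \tag{2.1}$$

A *modulus* is a continuous, even, convex function $\Phi$ on $[-1,1]$, positive except for $\Phi(0)=0$, with $\Phi(1)=1$, such that for some $q>1$,

$$\Phi(\lambda\gamma)\le C\lambda^q\Phi(\gamma),\qquad 0\le\lambda\le1,\ |\gamma|\le1. \tag{2.2}$$

Its inverse $b=\Phi^{-1}$ on $[0,1]$ is concave, and

$$b(\lambda a)\ge\lambda b(a),\qquad b(\lambda a)\ge C^{-1}\lambda^{1/q}b(a),\qquad 0\le\lambda,a\le1. \tag{2.3}$$

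Write $q'=q/(q-1)$, $m=q'+2$, and

$$w(z)=(1+z^2)(1+e^{cz}),\qquad K=1/w.$$

Then $w(s+z)\le2w(s)w(z)$ and $|K'|\le CK$. Both $K(z)$ and $e^{cz}K(z)$ are integrable.

The problem, with its rule $\delta$, *has modulus* $\Phi$ if the following two conditions hold.

**(A)** There is a measurable $D_*\le D$ with the following property. For every nonrandomized equivariant rule $\alpha$, the number $A=E[D_*(Z,Y,\alpha(Y))]$ is nonnegative, is positive unless $\alpha(Y)=\alpha_0(Y)$ almost surely, and satisfies

$$E\big[|D_*(Z,Y,\alpha(Y))|(1+|Z|)^m\big]\le C\,b(A\wedge1), \tag{2.4}$$

with $C$ independent of $\alpha$.

**(B)** $E[e^{-cZ}]<\infty$. Moreover, there are a constant $\beta\ne0$, a probability density $\rho$ with $\int e^{cz}\rho(z)dz<\infty$, and a measurable family of equivariant rules $\alpha_\gamma$, $|\gamma|\le1$, such that $f_\gamma=f_{\alpha_\gamma}$ satisfies

$$K*f_\gamma\le\beta\gamma\,K'*\rho+C\Phi(\gamma)K. \tag{2.5}$$

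Condition (A) says that an equivariant perturbation of size $\gamma$ costs at least a multiple of $\Phi(\gamma)$, and it makes $\delta$ the unique best equivariant rule. Condition (B) says that this cost is attained in a direction with a nondegenerate linear term. We call the problem *regular* if it has modulus $\Phi(\gamma)=\gamma^2$.

### 2.2 General condition for inadmissibility

We first bound the excess risk of any rule from below by a differential expression.

**Lemma 2.1** *Assume (A). To each nonrandomized rule $\alpha(x,y)$ there correspond functions $a(\theta)\in[0,1]$ and $g(\theta)$ such that $|g|\le Cb(a)$, with $C$ independent of the rule, and*

$$\iint\psi(\theta)f_{\alpha(x,\cdot)}(x-\theta)\,dx\,d\theta\ge\int(\psi a-\psi'g)\,d\theta \tag{2.6}$$

*for all nonnegative $\psi\in C_c^1(\mathbb R)$.*

**Proof.** Let $h_x$ be $f_{\alpha(x,\cdot)}$ with $D$ replaced by $D_*$, and put $A(x)=\int h_x$ and $\bar A=A\wedge1$. By (2.4), $A$ is bounded, so $A\le C\bar A$. Let $\kappa$ be the probability density proportional to $(1+|z|)^{-m}$, and define

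$$G_x(z)=\int_z^\infty\{h_x(s)-A(x)\kappa(s)\}\,ds.$$

The integrand has total integral zero, so either tail can be used to bound $G_x$. From (2.4),

$$|G_x(z)|\le C\{b(\bar A(x))+\bar A(x)(1+|z|)\}\kappa(z).$$

Set

$$a(\theta)=\int\bar A(x)\kappa(x-\theta)\,dx,\qquad g(\theta)=\int G_x(x-\theta)\,dx. \tag{2.7}$$

Since $\int(1+|z|)^{q'}\kappa(z)dz<\infty$, the inequalities of Jensen and Hölder give $|g|\le C\{b(a)+a^{1/q}\}$. By (2.3), this is at most $Cb(a)$. Finally,

$$f_{\alpha(x,\cdot)}(x-\theta)\ge h_x(x-\theta)\ge\bar A(x)\kappa(x-\theta)+\partial_\theta G_x(x-\theta)$$

almost everywhere. Multiply by $\psi$, integrate by parts in $\theta$, and then integrate in $x$. This gives (2.6). ■

Next we show that a smoothed form of any such expression can be realized. Under (B), put

$$J=K*\{e^{-cz}p(z)\},\qquad M=J*\rho,\qquad H(s)=e^{cs}(K*\rho)(s).$$

These functions are positive and integrable, $M$ is continuously differentiable with $|M'|\le CM$, and

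$$E_\theta[H(t-X)]=e^{c(t-\theta)}M(t-\theta). \tag{2.8}$$

**Lemma 2.2** *Assume (B) and fix $C_0$. For all sufficiently small $\lambda>0$ the following holds. If $0\le a\le1$ and $|g|\le C_0b(a)$, then $\gamma=-\lambda g/\beta$ lies in $[-1,1]$ and*

$$J*f_\gamma\le\lambda\big(\tfrac12aM-gM'\big).$$

**Proof.** Convolving (2.5) with $e^{-cz}p(z)$ gives $J*f_\gamma\le-\lambda gM'+C\Phi(\gamma)J$. Since $K(s-z)\ge K(s)/\{2w(-z)\}$, we have $K\le C\,K*\rho$, and hence $J\le CM$. By (2.2), $\Phi(\gamma)\le C\lambda^qa$. The conclusion follows because $q>1$. ■

Now consider $k$ independent invariant problems with rules $\delta_i$, constants $c_i$ and moduli $\Phi_i=b_i^{-1}$. Adjoin an arbitrary independent problem with observation $U\sim P_\xi$ and a rule $\delta_0$ of finite risk. For a rule $d$ in that problem, write

$$\Delta(\xi,d)=R_0(\xi,d)-R_0(\xi,\delta_0).$$

In the compound problem the losses are added, and every action may depend on all the observations.

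**Theorem 2.1** *Assume that the $k$ invariant problems have moduli and that $\delta_0$ is admissible. Then $(\delta_0,\delta_1,\dots,\delta_k)$ is inadmissible if and only if there are measurable functions $a_i(t,u)$ and $g_i(t,u)$, and a measurable family of rules $d_t$, $t\in\mathbb R^k$, such that*

(i) *$0\le a_i\le1$ and $|g_i|\le Cb_i(a_i)$ for some constant $C$;*

(ii) *for every $\xi$, in the sense of distributions in $t$,*

$$\sum_{i=1}^ke^{-c_it_i}\big\{E_\xi a_i(t,U)+\partial_iE_\xi g_i(t,U)\big\}+\Delta(\xi,d_t)\le0; \tag{2.9}$$

(iii) *for some $\xi$, $\sum_iE_\xi a_i(t,U)$ is not zero almost everywhere.*

Explicitly, (2.9) means that for all nonnegative $\varphi\in C_c^1(\mathbb R^k)$, with $\varphi_i=e^{-c_it_i}\varphi$,

$$\int\Big[\sum_i\{\varphi_iE_\xi a_i-(\partial_i\varphi_i)E_\xi g_i\}+\varphi\,\Delta(\xi,d_t)\Big]dt\le0. \tag{2.10}$$

**Proof.** *Necessity.* Take a dominating rule and fix $i$. Condition on all observations other than $(X_i,Y_i)$ and on the auxiliary randomization. The $i$th component becomes a nonrandomized rule, and (2.7) defines $a$ and $g$ measurably in the conditioning variables.

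Evaluate these functions at $t_i$. Average them over all conditioning variables except $U$, using the parameter values $t_j$ for $j\ne i$, and call the results $a_i(t,U)$ and $g_i(t,U)$. Concavity of $b_i$ gives (i).

Let $d_t$ simulate the data of the $k$ invariant problems with parameter $t$ and then apply the zeroth component of the dominating rule. Apply (2.6) with $\psi=\varphi_i$, regarded as a function of $t_i$. The law of the conditioning variables does not depend on $t_i$. Hence the left side of (2.10) is at most the integral of $\varphi(t)$ times the total excess risk at $(\xi,t)$. This proves (ii).

Suppose that (iii) fails. The function $E_\xi a_i(t,U)$ is continuous in $t$, by (2.7) and the continuity of translation in $L^1$, so it vanishes for all $t$ and $\xi$. By (A) and the existence of $p_i(z|y)$, the $i$th component equals $\delta_i$ almost surely under every parameter. Then $\Delta(\xi,d_t)\le0$ for all $(\xi,t)$, with strict inequality somewhere. This contradicts the admissibility of $\delta_0$.

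*Sufficiency.* Choose $\lambda$ so that Lemma 2.2 applies to every $i$. Let $\epsilon>0$ be so small that the following functions of $t$ have integrals at most one:

$$\epsilon\prod_jH_j(t_j-X_j),\qquad \frac\epsilon\lambda J_i(t_i-X_i)\prod_{j\ne i}H_j(t_j-X_j),\quad i=1,\dots,k.$$

In the adjoined problem, draw $t$ from the first subprobability density and use $d_t$. In problem $i$, draw $t$ from the corresponding density and use the rule $\alpha_\gamma$ of (B) with $\gamma=-\lambda g_i(t,U)/\beta_i$. With the remaining probability, keep the original rule.

Fix $(\xi,\theta)$ and put $\varphi(t)=\prod_je^{c_j(t_j-\theta_j)}M_j(t_j-\theta_j)$. By (2.8), the excess risk in the adjoined problem is $\epsilon\int\varphi\,\Delta(\xi,d_t)dt$. By (2.1), (2.8) and Lemma 2.2, the excess risk in problem $i$ is at most

$$\epsilon\int\big\{\tfrac12\varphi_iE_\xi a_i-(\partial_i\varphi_i)E_\xi g_i\big\}dt.$$

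The functions $\varphi$, $\varphi_i$ and $\partial_i\varphi_i$ are integrable, $a_i$ and $g_i$ are bounded, and $\Delta(\xi,d_t)\ge-R_0(\xi,\delta_0)$. Smooth cutoffs and Fatou's lemma therefore extend (2.10) to this $\varphi$. The total excess risk is thus at most

$$-\frac\epsilon2\sum_i\int\varphi_iE_\xi a_i\,dt.$$

This is nonpositive for all $(\xi,\theta)$, and negative for the $\xi$ in (iii). ■

We call $(a_i,g_i,d_t)$ satisfying (i)–(iii) a *solution*. Positive constant factors in front of the terms of (2.9) do not affect solvability. Indeed, one can divide by a large number, absorb the factors into $a_i$ and $g_i$, and mix $d_t$ with $\delta_0$. Also, the substitution $t_i\mapsto c_it_i$ reduces any nonzero $c_i$ to $1$.

### 2.3 Convex losses

Since $K(s-z)\le2K(s)w(z)$, the inequality (2.5) holds whenever $\rho$ is absolutely continuous and

$$f_\gamma=\beta\gamma\rho'+r_\gamma,\qquad\int|r_\gamma|w\le C\Phi(\gamma). \tag{2.11}$$

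Suppose that there is no ancillary statistic and that $\ell(z,\alpha)=W(z+\alpha)$, where $W\ge0$ is convex with a unique minimum point. Center $X$ so that $E[W'(Z)]=0$, and take $\alpha_0=0$. Put

$$r(z,\gamma)=W(z+\gamma)-W(z)-\gamma W'(z)\ge0.$$

**Proposition 2.1** *Let $\Phi$ be a modulus. Assume that $E[e^{-cZ}]$ and $E[W(Z+\alpha)(1+|Z|)^m(1+e^{cZ})]$ are finite for every $\alpha$, and that*

$$\Phi(\gamma)\le CE[r(Z,\gamma)],\qquad E[r(Z,\gamma)w(Z)]\le C\Phi(\gamma),\qquad|\gamma|\le1. \tag{2.12}$$

*Then the problem has modulus $\Phi$.*

**Proof.** Choose $z_0$ with $P(|Z|\le z_0)\ge1/2$, and put $L=2E[W(Z)]+2$. Choose $z_1\ge1$ so that $W(z+\alpha)\ge L$ whenever $|z|\le z_0$ and $|\alpha|>z_1$.

For $|\alpha|>z_1$, let $D_*=L\,1\{|z|\le z_0\}-W(z)$. Then $A\ge1$ and (2.4) holds. For $|\alpha|\le z_1$, let $D_*=D$. Convexity gives

$$|D|\le|\alpha|\{W(z+z_1+1)+W(z-z_1-1)\}.$$

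Also $A=E[r(Z,\alpha)]$, so (2.12) and convexity give $|\alpha|\le Cb(A\wedge1)$. This proves (A).

The function $\int_{-\infty}^zW'p$ is nonpositive and not identically zero. Its integral against $1+e^{cz}$ is finite, because $E[|ZW'(Z)|(1+e^{cZ})]<\infty$. Write it as $\beta\rho(z)$. Then (2.11) holds with $\alpha_\gamma=\gamma$ and $r_\gamma(z)=r(z,\gamma)p(z)$, which proves (B). ■

If $W''$ is continuous and positive and $E[w(Z)\sup_{|u|\le1}W''(Z+u)]<\infty$, then (2.12) holds with $\Phi(\gamma)=\gamma^2$.

For absolute error, $r(z,\gamma)$ vanishes when $|z|>1$. Hence (2.12) only requires that

$$E[r(Z,\gamma)]=2\int_0^{|\gamma|}(|\gamma|-u)\,p(-u\operatorname{sgn}\gamma)\,du \tag{2.13}$$

be comparable to a modulus.

### 2.4 Pitman estimators

Consider a sample from a location or scale family with a density, and let $Y$ be the maximal invariant.

For a location parameter under squared error, let $X$ be the Pitman estimator, write an estimate as $X+\alpha$, and put $(P,Q)=(Z,1)$.

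For a scale parameter $\sigma=e^\theta$, suppose that $\sigma^h$, $h\ne0$, is estimated under the loss $\sigma^{-c}(d/\sigma^h-1)^2$. Write the Pitman estimator as $e^{hX}$ and an estimate as $(1+\alpha)e^{hX}$, and put $(P,Q)=(e^{hZ}-1,e^{hZ})$.

In both cases $\alpha_0=0$, $D=2\alpha PQ+\alpha^2Q^2$ and $E[PQ|Y]=0$. Let $T=E[P^2|Y]/E[Q^2|Y]$.

**Proposition 2.2** *The problem is regular if*

$$E\big[(P^2+TQ^2)(1+|Z|)^8+(|PQ|+Q^2)w(Z)+e^{-cZ}\big]<\infty. \tag{2.14}$$

**Proof.** Here $m=4$. Let $D_*=D$ if $\alpha^2\le8T$, and $D_*=4TQ^2-2P^2$ otherwise. Since $D\ge\alpha^2Q^2/2-2P^2$, we have $D_*\le D$.

Given $\alpha(Y)$, put $\bar\alpha=\min(|\alpha|,\sqrt{8T})$ and $F=\{\alpha^2>8T\}$. Then

$$A=E[\alpha^2Q^2;F^c]+2E[P^2;F].$$

It follows that $E[\bar\alpha^2Q^2]\le4A$, $E[P^2;F]\le A/2$ and $A\le8E[P^2]$. Also $A=0$ only if $\alpha=0$ almost surely. Moreover,

$$|D_*|\le\bar\alpha Q\,(2|P|+\sqrt{8T}\,Q)+2P^21_F.$$

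The Cauchy–Schwarz inequality and (2.14) bound the left side of (2.4) by $C\sqrt A$. As $A$ is bounded, (A) follows.

As a function of $z$, $PQ$ changes sign only at zero. Hence $2\int_{-\infty}^zPQ\,p$ has constant sign. By (2.14), it equals $\beta\rho(z)$ with $\beta$ and $\rho$ as in (B), and (2.11) holds with $\alpha_\gamma=\gamma$ and $r_\gamma=\gamma^2Q^2p$. ■

For a location parameter, (2.14) follows from $E|Z|^{10}<\infty$ by the inequalities of Hölder and Jensen. In particular, a normal mean under squared error is regular and unweighted.

For a normal precision, take the variance as the scale parameter. Then $h=-1$, $c=2$, the Pitman estimator is $(n-4)/s$, and $e^Z\sim\chi_n^2/(n-4)$. Condition (2.14) holds for every $n>4$, so this problem is regular and weighted.

## 3 The critical dimension

We now take the adjoined problem to be trivial, with zero loss. Then (2.9) reads

$$\sum_{i=1}^ke^{-c_it_i}(a_i+\partial_ig_i)\le0. \tag{3.1}$$

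**Theorem 3.1** *Consider $k$ independent invariant problems having moduli $\Phi_1,\dots,\Phi_k$.*

(a) *If $k=1$, then $\delta_1$ is admissible.*

(b) *If $k\ge2$ and some problem is weighted, then $(\delta_1,\dots,\delta_k)$ is inadmissible.*

(c) *If $k\ge2$ and all the problems are unweighted, then $(\delta_1,\dots,\delta_k)$ is inadmissible if and only if the integral $I$ in (1.2) is finite.*

**Proof.** Let $q$ be the smallest of the exponents in (2.2), so that (2.3) holds for every $b_i$.

*Part (a).* If $a+g'\le0$, the bounded function $g$ has a nonincreasing version, and $a$ is integrable. Since $|g|\le Cb(a)$, both limits of $g$ at infinity are zero. Thus $g=0$ and $a=0$ almost everywhere, and there is no solution.

*Part (b).* It suffices to treat $k=2$ and $c_1=1$. If $c_2=1$, put

$$S=e^{t_1}+e^{t_2},\qquad g_i=-e^{t_i}/S,\qquad a_i=e^{t_i}/(2S).$$

Then (3.1) holds with equality, and $|g_i|=2a_i\le2b_i(a_i)$.

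If $c_2=0$, put $S=1+e^{t_1}+|t_2|^{q'}$ and

$$g_1=-\frac{e^{t_1}}S,\qquad g_2=-\frac{t_2}{q'S},\qquad a_1=\frac{e^{t_1}}{2q'S},\qquad a_2=\frac1{2q'S}.$$

Differentiation gives $e^{-t_1}\partial_1g_1+\partial_2g_2\le-1/(q'S)$, which is (3.1). Also $|g_1|\le Cb_1(a_1)$ and $|g_2|\le S^{-1/q}\le Cb_2(a_2)$.

*Part (c), $I<\infty$.* Write $B=\prod_ib_i$. For $\tau\ge0$, define $\varepsilon(\tau)$ and $V_i(\tau)$ by

$$B(\varepsilon(\tau))=e^{-(k-1)\tau},\qquad V_i(\tau)=e^\tau b_i(\varepsilon(\tau)).$$

The functions $\log b_i(\varepsilon(\tau))$ are nonincreasing and sum to $-(k-1)\tau$, so each is Lipschitz. Hence the derivatives $v_i=(\log V_i)'$ are bounded, and $\sum_iv_i=1$ almost everywhere. By Fubini's theorem,

$$\mu(\tau):=\int_0^\tau\varepsilon(s)e^s\,ds\le I.$$

Choose $N>0$ with $\zeta=1/q+1/N<1$, and put $\phi_\tau(t)=(1+\sum_jt_j^2/V_j(\tau)^2)^{-N/2}$. Then

$$\partial_\tau(e^{-\tau}\phi_\tau)=-e^{-\tau}\sum_iv_i\,\partial_i(t_i\phi_\tau). \tag{3.2}$$

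Define

$$a(t)=\frac1I\int_0^\infty\varepsilon(\tau)\phi_\tau(t)\,d\tau,\qquad g_i(t)=-\frac kI\int_0^\infty\mu(\tau)v_i(\tau)e^{-\tau}t_i\phi_\tau(t)\,d\tau.$$

We have $0<a\le1$. By (3.2) and integration by parts in $\tau$, $\operatorname{div}g=-ka$. Thus (3.1) holds with $a_i=a$.

It remains to check that $|g_i|\le Cb_i(a)$. The function $\varepsilon(\tau)$ is positive and decreasing, and $\partial_\tau\log\phi_\tau$ is uniformly bounded. Integrating over $[\tau-1,\tau]$, or over $[0,1]$ if $\tau<1$, shows that $\varepsilon(\tau)\phi_\tau(t)\le Ca(t)$. By (2.3), it follows that $b_i(\varepsilon(\tau))\le Cb_i(a)\phi_\tau^{-1/q}$. Since $|t_i|/V_i\le\phi_\tau^{-1/N}$, we obtain

$$y:=\frac{|t_i|e^{-\tau}}{b_i(a)}\le C\phi_\tau^{-\zeta}.$$

Hence $\phi_\tau\le\min(1,Cy^{-1/\zeta})$. For $t_i\ne0$, changing the variable from $\tau$ to $y$ gives

$$|g_i|\le Cb_i(a)\int_0^\infty\min(1,Cy^{-1/\zeta})\,dy\le Cb_i(a).$$

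For $t_i=0$ we have $g_i=0$. So a solution exists.

*Part (c), $I=\infty$.* Suppose that there is a solution, and put $a=\max_ia_i$. For all nonnegative $\varphi\in C_c^1(\mathbb R^k)$,

$$\int\varphi a\le C\sum_i\int b_i(a)|\partial_i\varphi|. \tag{3.3}$$

We shall deduce that $a=0$ almost everywhere.

Let $\varepsilon_j=2^{-j}$ and $\omega_j=\min\{1,\varepsilon_jB(\varepsilon_j)^{-1/(k-1)}\}$. Since $I=\infty$, we have $\sum_j\omega_j=\infty$. Given $L\ge1$ and $n\ge1$, choose $n'$ so that $S=\sum_{j=n}^{n'}\omega_j\ge L$. For $n\le j\le n'$, put

$$\pi_j=\omega_j/S,\qquad V_{ij}=\pi_jb_i(\varepsilon_j)/\varepsilon_j,\qquad Q_j=\prod_i[-V_{ij},V_{ij}].$$

Since $B(\varepsilon_j)\varepsilon_j^{1-k}\le\omega_j^{1-k}$, the volumes of these boxes satisfy

$$\sum_j\varepsilon_j|Q_j|\le2^k\sum_j\pi_j^k\omega_j^{1-k}\le2^kL^{1-k}. \tag{3.4}$$

Fix a smooth $\chi$ supported in $[-1,1]^k$, with $0\le\chi\le1$ and $\chi(0)=1$, and set

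$$u(t)=\sum_j\pi_j\,\chi(t_1/V_{1j},\dots,t_k/V_{kj}).$$

Then $0\le u\le1$ and

$$b_i(a)|\partial_iu|\le C\sum_j1_{Q_j}\,\varepsilon_j\frac{b_i(a)}{b_i(\varepsilon_j)}.$$

Let $0<s\le1$. By (2.3), a term with $\varepsilon_j>sa$ is at most $1_{Q_j}\varepsilon_j/s$. A term with $\varepsilon_j\le sa$ is at most $Ca(\varepsilon_j/a)^{1/q'}$, and these bounds form a geometric series. Therefore, pointwise,

$$b_i(a)|\partial_iu|\le C\Big(as^{1/q'}+s^{-1}\sum_j\varepsilon_j1_{Q_j}\Big).$$

Take $\varphi=u^{q'+1}$ in (3.3), and take $s=(\lambda u)^{q'}$ wherever $u>0$, with $0<\lambda\le1$. By (3.4),

$$\int u^{q'+1}a\le C\lambda\int u^{q'+1}a+C\lambda^{-q'}L^{1-k}.$$

The constants do not depend on $\lambda$, $L$ or $n$. Fixing a small $\lambda$, we get $\int u^{q'+1}a\le CL^{1-k}$.

Now let $n\to\infty$. The indices with $\pi_j\le j^{-2}$ have total weight tending to zero. For the other indices, $V_{ij}\ge C^{-1}j^{-2}2^{j/q'}$, which tends to infinity. Hence $u\to1$ pointwise, and Fatou's lemma gives $\int a\le CL^{1-k}$. Letting $L\to\infty$ contradicts (iii). ■

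For power moduli, the criterion is additive. If a problem has modulus $|\gamma|^q$, define its *dimension* to be $2(1-1/q)$ when it is unweighted and $2$ when it is weighted. The integral (1.2) is then finite exactly when $\sum_i1/q_i<k-1$, which yields the following corollary.

**Corollary 3.1** *Suppose that independent invariant problems have moduli $|\gamma|^{q_i}$, $q_i>1$. Their best equivariant rules are jointly inadmissible if and only if the sum of their dimensions exceeds two.*

We give three illustrations.

**[1] Regular problems.** With $k_0$ unweighted and $k_1$ weighted regular problems, the Stein phenomenon occurs if and only if $k_0+2k_1\ge3$. For two precisions, the first solution in the proof of (b) corresponds to a relative expansion proportional to $s_i^2/\|s\|^2$. This is the form of the James–Stein type estimator of Tsukuma and Kubokawa (2007).

**[2] Every threshold occurs under absolute error.** Let $X_i-\theta_i$ be independent with density $|z|^{\nu-1}e^{-|z|}/\{2\Gamma(\nu)\}$, $\nu>0$, and let the loss be $\sum_i|\hat\theta_i-\theta_i|$. By (2.13), the modulus is $|\gamma|^{1+\nu}$. Hence $(X_1,\dots,X_k)$ is inadmissible if and only if

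$$k>1+1/\nu.$$

The Laplace case $\nu=1$ has threshold three. Every $\nu>1$ has threshold two, and every larger integer is attained by some $\nu<1$.

**[3] Two medians.** Take two copies of an absolute error problem covered by Proposition 2.1, with $c=0$. Then $I=1+2\int_0^1\Phi(\gamma)\gamma^{-3}d\gamma$. Substituting (2.13) and applying Fubini's theorem shows that $(X_1,X_2)$ is inadmissible if and only if $E|Z|^{-1}<\infty$.

## 4 Exchange of one precision for two means

Let $\delta$ and $\delta'$ be rules in two decision problems. Call them *interchangeable* if, for every independent problem and every rule $\delta_0$ of finite risk in it, $(\delta_0,\delta)$ is admissible exactly when $(\delta_0,\delta')$ is. The adjoined problem may be discrete, nonparametric or a testing problem, and it need have no invariance.

**Theorem 4.1** (a) *The best equivariant rules of two invariant problems having the same modulus are interchangeable if both problems are weighted or both are unweighted.*

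(b) *The best equivariant rules of $k_0$ unweighted and $k_1$ weighted independent regular problems are together interchangeable with the usual estimator of the mean of $N_{k_0+2k_1}(\theta,\mathrm{Id})$ under squared error.*

**Proof.** If $\delta_0$ is inadmissible, so is every compound rule containing it. We therefore assume that $\delta_0$ is admissible. Part (a) follows from Theorem 2.1, because the two inequalities (2.9) coincide once a nonzero $c$ is normalized to $1$.

For (b), we exchange one problem at a time, counting the others as part of the adjoined problem. By (a), it remains to compare one weighted regular problem with two normal means.

For the former, put $v=e^t$. Then (2.9) becomes

$$v^{-1}E_\xi a+\partial_vE_\xi g+\Delta(\xi,d_v)\le0,\qquad v>0, \tag{4.1}$$

with $a\ge0$ bounded and $g^2\le Ca$. For the latter, it becomes

$$E_\xi\tilde a+\operatorname{div}E_\xi\tilde g+\Delta(\xi,\tilde d_x)\le0,\qquad x\in\mathbb R^2, \tag{4.2}$$

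with $\tilde a\ge0$ bounded and $\|\tilde g\|^2\le C\tilde a$. We convert solutions in both directions. Both constructions preserve condition (iii).

*From (4.1) to (4.2).* Fix $\xi$ and let $G(v)=E_\xi g(v,U)$, which is bounded. By (4.1), $G(v)-vR_0(\xi,\delta_0)$ has a nonincreasing version, and $\int_0^1v^{-1}E_\xi a\,dv<\infty$. So $G(0+)$ exists, and it is zero because $G^2\le CE_\xi a$.

Set $a=g=0$ and $d_v=\delta_0$ for $v\le0$. As $G$ has no jump at zero, (4.1) holds on $(-1,\infty)$ with $v^{-1}$ replaced by $(1+v)^{-1}$. With $v=\|x\|^2-1$, define

$$\tilde a(x,u)=\frac{a(v,u)}{\|x\|^2},\qquad\tilde g(x,u)=\frac{g(v,u)}{2\|x\|^2}\,x,\qquad\tilde d_x=d_v.$$

The first two functions vanish on the unit disk. They satisfy the required bounds, and $\operatorname{div}E_\xi\tilde g=\partial_vE_\xi g$. This gives (4.2).

*From (4.2) to (4.1).* Let $\bar a(\tau,u)$ and $\bar g(\tau,u)$ be the averages of $\|x\|^2\tilde a$ and $2x\cdot\tilde g$ over the circle $\|x\|^2=e^\tau$. Let $\bar d_\tau$ be the corresponding mixture of the rules $\tilde d_x$. Radial test functions in (4.2) give

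$$E_\xi\bar a+\partial_\tau E_\xi\bar g+e^\tau\Delta(\xi,\bar d_\tau)\le0, \tag{4.3}$$

where $\bar g^2\le C_1\bar a$ for a constant $C_1$, and $\bar a\le Ce^\tau$. Only the boundedness of $\bar a$ is missing.

Put $L=16C_1$, $\hat a=\bar a\wedge L$ and $\hat g=\bar g\,1\{\bar a\le L\}$. Then $|\bar g-\hat g|\le\bar a/4$. Let $\kappa$ be the probability density proportional to $1/\cosh(2\tau)$. Since $|\kappa'|\le2\kappa$,

$$|\partial_\tau\{\kappa*(\bar g-\hat g)\}|\le\tfrac12\,\kappa*\bar a.$$

We may convolve (4.3) with $\kappa$, by the growth bound on $\bar a$ and the cutoff argument of Theorem 2.1. The result is

$$\tfrac12E_\xi(\kappa*\hat a)+\partial_tE_\xi(\kappa*\hat g)+C_2e^t\Delta(\xi,d_t)\le0.$$

Here $C_2=\int e^\tau\kappa(\tau)d\tau$, and $d_t$ mixes the rules $\bar d_\tau$ with density $e^{\tau-t}\kappa(t-\tau)/C_2$. By Jensen's inequality, $(\kappa*\hat g)^2\le C_1\,\kappa*\hat a\le C_1L$. Since constant factors do not affect solvability, we obtain a solution of (4.1). ■

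Proposition 2.2 now turns the observation following (1.1) into an exact statement.

**Corollary 4.1** *Let $s_i\sim\sigma_i^2\chi^2_{n_i}$ be independent, with $n_i>4$. Under squared error, the estimator $((n_i-4)/s_i)_{i\le k}$ of the $k$ precisions is interchangeable with the usual estimator of $2k$ normal means.*
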